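# What Learned Conditionals Are Worth: Instance-Optimal Rates for Augmented Distillation on Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation on tabular data often improves when the training rows are augmented by Gibbs sampling from learned conditionals. We determine how much any method can gain from such conditionals, at every distribution $p$ on a finite domain $\mathcal X$. The method receives $n$ rows and a separately fitted model, known only to have excess pseudolikelihood loss at most $\varepsilon$. The conditionals may be incompatible, and no mixing is assumed. Up to universal constants and an additive $1/n$, the local minimax risk is

$$\min_{A,k}\ \Big\{p(A^c)+\frac kn+\frac{\varepsilon}{\lambda_{k+1}(A)}\Big\},$$

where $\lambda_j(A)$ are the Laplacian eigenvalues of the true Gibbs sampler watched on the set $A$. The formula holds for squared Hellinger error, and for squared-loss distillation in the worst case over teachers and convex student classes. Gibbs sampling started at the data and stopped at a suitable time attains it with $\varepsilon$ replaced by $\varepsilon\log|\mathcal X|$. On two-column tables with large alphabets, every sampler with a modest query budget must pay this factor. We also show that a higher-order spectral gap outside a set of small mass is necessary and sufficient for fast mixing from the data, up to a factor $\log|\mathcal X|$ in time.

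## 1 Introduction

Distillation replaces an expensive teacher by a cheap student trained to imitate it [2, 3]. The teacher can label any input, so the scarce resource is inputs from the right distribution. Fakoor et al. [1] proposed FAST-DAD to manufacture them. It learns the conditional law of each feature given the others, starts a Gibbs sampler at each training row, stops early, and trains the student on the resulting rows.

**Motivation.** The method rests on the premise that conditionals and data together can stand in for a joint model. Neither suffices alone: the data cover few points, and the conditionals say almost nothing about the relative weights of separated modes. The bound in [1] does not measure what the combination achieves, since its sampling term never decreases with the number of Gibbs steps. Later work gives sufficient conditions for success [8, 9, 10]. We ask exactly how much the conditionals are worth, and whether Gibbs sampling is the right way to use them.

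We obtain the following answers on finite domains.

1. **The optimal rate at every distribution** (Theorem 2). We identify a spectral quantity $\rho(p;n,\varepsilon)$. One estimator has risk $O(\rho)$ at every $p$ whose conditionals the model fits to accuracy $\varepsilon$. Near any $p$ fitted to accuracy $\varepsilon/20$, every procedure has worst-case risk $\Omega(\rho)-O(1/n)$.
2. **Near-optimality of Gibbs augmentation** (Theorem 3). With a suitable number of steps, its risk is $O(\rho(p;n,\varepsilon\log|\mathcal X|))$. It needs no more rows than the optimal estimator, only more accurate conditionals.
3. **A converse for data-based initialization** (Theorem 4). If the exact sampler mixes quickly from $n$ rows, it has a higher-order spectral gap after a set of small mass is trimmed.
4. **A matching query lower bound** (Theorem 5). On some two-column tables, every sampler making $O(|\mathcal X|^{1/8})$ queries, with a small enough constant, loses the factor $\log|\mathcal X|$.

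Here risk means squared Hellinger error, or excess squared loss in the worst case over bounded teachers and convex student classes. The conditional model is independent of the $n$ rows, as under sample splitting, and only its accuracy is known. The number of synthetic rows is unlimited. The estimator in item 1 comes from a minimax argument and is not claimed to be efficient.

## 2 Related Work

Augmentation for distillation goes back to Buciluǎ et al. [2], pseudolikelihood to Besag [4], and short chains started at the data to contrastive divergence [5]. Our channel formulation follows Bengio et al. [6]. Boix-Adserà [7] studies the sample complexity of distillation without a conditional model.

The closest work is by Koehler, Lee and Vuong [9], improving on [8]; Huang et al. [10] independently treat mixtures. The main theorem of [9] says that a spectral gap after $k$ eigenvalues lets a chain started at $\tilde O(k/\delta^2)$ samples reach total variation error $\delta$. It tolerates errors in the conditionals, holds with high probability, and covers continuous spaces. Its accompanying lower bound concerns $k$ disconnected components. On finite domains and in expectation, we weaken the spectral hypothesis until it becomes necessary. We also prove a lower bound at every distribution, against every procedure, jointly in $n$ and $\varepsilon$.

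Koehler, Heckett and Risteski [11] relate the efficiency of score matching and pseudolikelihood to functional inequalities. Our lower bound uses the structure-agnostic framework of Balakrishnan et al. [12]. Spectral minimax formulas originate with Pinsker [13] and exist for regression on known graphs with regular spectra [14]. In our problem the weighted graph depends on the unknown distribution. Risteski and Vuong [15] show that learning to sample Ising models can be computationally hard even given the parameters. Theorem 5 is an unconditional query bound for targets whose true sampler mixes rapidly.

Our proofs borrow mutual-information bounds on overfitting [17], entropy dissipation for slowly mixing chains [16], the exchangeability of a parameter and a posterior draw, Assouad's method [18], the ground-state transform, and lazy exposure of random graphs [19].

## 3 From Conditionals to Distillation

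Let $\mathcal X$ be finite with $N=|\mathcal X|\ge2$. The rows $x_1,\dots,x_n$ are independent draws from $p$, with empirical distribution $P_n$. Write $p(u)=\sum_xp(x)u(x)$ and $H^2(r,p)=\sum_x(\sqrt{r(x)}-\sqrt{p(x)})^2$. Recall that $H$ is a metric, $H^2$ is convex, and $H^2\le\mathrm{KL}$. The letters $c,C$ denote positive universal constants.

**Conditionals.** Fix a channel $K(z\mid x)$ with finitely many outputs. For tabular data, $z=(i,x^{-i})$ hides a uniformly chosen feature. Any other masking or noising scheme is allowed. A *conditional model* $q$ assigns an arbitrary distribution $q(\cdot\mid z)$ on $\mathcal X$ to each $z$. Its excess pseudolikelihood loss is

$$\mathrm{err}(p,q)=\mathbb E_{z\sim pK}\,\mathrm{KL}\big(p(\cdot\mid z)\,\|\,q(\cdot\mid z)\big).$$

A Gibbs step draws $z$ and then redraws $x$ given $z$. Its kernel is $T$ under the true conditionals and $Q$ under the learned ones. After $t$ steps from a random training row, an augmented row has law $P_nQ^t$. This is the random-scan version of the sampler in [1].

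**Distillation.** Let $f:\mathcal X\to[0,1]$ be a teacher, and let $\mathcal G$ be a nonempty closed convex class of students $g:\mathcal X\to[0,1]$. We use squared loss, which includes the Brier score:

$$D(f,g,p)=p\big((g-f)^2\big),\qquad \mathrm{Exc}(g,p)=D(f,g,p)-\min_{g'\in\mathcal G}D(f,g',p).$$

Training on unlimited synthetic rows from a law $r$ minimizes $D(f,\cdot,r)$.

**Lemma 1 (Distilling on a surrogate).** *If $\hat g$ minimizes $D(f,\cdot,r)$ over $\mathcal G$, then $\mathrm{Exc}(\hat g,p)\le8H^2(r,p)$.*

*Proof.* Let $g^*$ be optimal for $p$, and put $\Delta=(\hat g-f)^2-(g^*-f)^2$. Convexity of $\mathcal G$ gives $p(\Delta)\ge p((\hat g-g^*)^2)$ and $-r(\Delta)\ge r((\hat g-g^*)^2)$. Since $|\Delta|\le2|\hat g-g^*|$, we get $(p+r)(\Delta^2)\le4(p-r)(\Delta)$. By Cauchy–Schwarz,

$$\big((p-r)(\Delta)\big)^2\le2H^2(r,p)\,(p+r)(\Delta^2)\le8H^2(r,p)\,(p-r)(\Delta).$$

Finally, $\mathrm{Exc}(\hat g,p)=p(\Delta)\le(p-r)(\Delta)$. ∎

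**The trimmed spectrum.** Norms and operators refer to $L^2(p)$ on the support of $p$. Put $L=I-T$, so that $0\preceq L\preceq I$. The energy of a function is

$$\mathcal E(u)=\langle u,Lu\rangle=\mathbb E\,\mathrm{Var}(u(x)\mid z)=\tfrac12\sum_{x,y}p(x)T(x,y)(u(x)-u(y))^2.$$

For $A\subseteq\operatorname{supp}p$, consider the quadratic form $w\mapsto\min\{\mathcal E(u):u|_A=w\}$ on functions on $A$, with squared norm $\sum_{x\in A}p(x)w(x)^2$. Let $\lambda_1(A)\le\lambda_2(A)\le\cdots$ be its eigenvalues, and set $\lambda_j(A)=\infty$ for $j>|A|$. These are the Laplacian eigenvalues of the chain recorded only when it visits $A$. Extension by zero shows that the finite ones are at most $1$. For $\varepsilon>0$, define

$$\rho(p;n,\varepsilon)=\min_{A,\ k\ge1}\Big\{p(A^c)+\frac kn+\frac{\varepsilon}{\lambda_{k+1}(A)}\Big\}.\tag{1}$$

The first term is mass that we give up on. The second is the cost of estimating $k$ slow modes from the rows. The third is the cost of trusting the conditionals in all other directions.

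## 4 Optimal Distillation via Augmented Data

### 4.1 The Best Possible Use of the Conditionals

**Theorem 2 (Optimal rate).** *Fix $K$, $q$, $n\ge1$ and $\varepsilon>0$.*

*(a) There is an estimator $\hat p$, depending only on these and on the rows, such that for every $p$ with $\mathrm{err}(p,q)\le\varepsilon$,*

$$\mathbb E\,H^2(\hat p,p)\le C\rho(p;n,\varepsilon).$$

*Distilling on $\hat p$ gives $\mathbb E\,\mathrm{Exc}(\hat g,p)\le8C\rho(p;n,\varepsilon)$ for all $f$ and $\mathcal G$ as in Section 3.*

*(b) Suppose $\mathrm{err}(p,q)\le\varepsilon/20$, and let*

$$\mathcal N=\{p':\ p/2\le p'\le2p,\ \ \mathrm{err}(p',q)\le\varepsilon\}.$$

*There are $f$ and $\mathcal G$ as in Section 3 such that every procedure that receives $n$ rows from $p'$ and returns $\hat g\in\mathcal G$ satisfies*

$$\sup_{p'\in\mathcal N}\mathbb E\,\mathrm{Exc}(\hat g,p')\ge c\,\rho(p;n,\varepsilon)-C/n.$$

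*The procedure may be randomized and may know $p,q,f,\mathcal G$. A bound of the same form holds for estimating $p'$ in squared Hellinger distance.*

For $p'\in\mathcal N$, squared norms change by at most a factor $2$. So do energies, because $\mathcal E(u)=\min_\psi\mathbb E(u(x)-\psi(z))^2$. Hence $\rho(p';n,\varepsilon)\le4\rho(p;n,\varepsilon)$. In the setting of (b), the minimax risk $R$ over $\mathcal N$ therefore satisfies

$$R+1/n\ \asymp\ \rho(p;n,\varepsilon),$$

both for estimation and for worst-case distillation. The constants do not depend on the dimension, the alphabets or the channel. In particular, an augmentation that serves every convex student class must estimate the joint distribution.

The difficulty in (a) is that the eigenfunctions in (1) depend on the unknown $p$, while $q$ need not define a reversible chain. The proof (Appendix B) compares the truth with a posterior draw and never estimates an eigenfunction. For (b), Appendix C obtains a hard prior by convex duality.

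### 4.2 Gibbs Sampling from the Data

**Theorem 3 (Gibbs augmentation).** *Let $k\ge1$, and let $0<\lambda\le\lambda_{k+1}(A)$ with $\lambda$ finite. For every integer $t\ge128\lambda^{-1}\log N$,*

$$\mathbb E\,H^2(P_nQ^t,p)\le780\Big(p(A^c)+\frac kn\Big)+2t\,\mathrm{err}(p,q).$$

*Moreover, for every $p$ and $q$ with $\mathrm{err}(p,q)\le\varepsilon$, some $t\ge0$ satisfies*

$$\mathbb E\,H^2(P_nQ^t,p)\le780\,\rho(p;n,\varepsilon\log N).$$

The sampler never uses $A$ or the eigenfunctions. Only its stopping time depends on $p$. The proof is in Appendix D. The next theorem shows that the hypothesis cannot be substantially weakened.

**Theorem 4 (Necessity of the trimmed gap).** *Suppose $\mathbb E\,H^2(P_nT^t,p)\le\delta$, where $t\ge1$ and $\delta\ge1/n$. Then there are $A$ and $k\ge1$ with*

$$p(A^c)\le C\delta,\qquad k\le Cn\delta,\qquad\lambda_{k+1}(A)\ge\frac1{64t}.$$

The proof is in Appendix E. Together, the two theorems characterize mixing from data up to constants in the error and a factor $O(\log N)$ in time.

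### 4.3 The Limits of Efficient Augmentation

A more elaborate sampler might reweight its chains, reject moves or explore before sampling. In the worst case, none of this removes the factor $\log N$.

A *query sampler* is a randomized algorithm that receives the rows, adaptively asks for entire distributions $q(\cdot\mid z)$, and outputs one row. Queries made in preprocessing count toward its budget. Let $r$ be the law of its output given the rows and $q$.

**Theorem 5 (Query lower bound).** *Let $\mathcal X=[2M]^2$ with $M$ larger than a universal constant, and let $K$ hide a uniformly chosen column. Suppose $1\le n\le M^{1/4}$ and $M^{-1/4}\le\varepsilon\le1$. For every sampler making at most $M^{1/4}$ queries, there are $p,q$ with $\mathrm{err}(p,q)\le\varepsilon$ and $\lambda_2(\operatorname{supp}p)\ge c$ such that*

$$\mathbb E\,H^2(r,p)\ge c\min\{1,\varepsilon\log N\}.$$

Take $n=\lfloor M^{1/4}\rfloor$ and $\varepsilon\le1/\log N$. On these instances the estimator of Theorem 2 has error $O(\varepsilon)$, and Gibbs augmentation has error $O(\varepsilon\log N)$ after $O(\log N)$ queries. Exponentially more queries improve the latter by at most a constant factor. The proof is in Appendix F.

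## 5 Examples

**Contaminated mixtures.** Let $p=(1-\eta)p_0+\eta p_1$. Here $p_1$ is arbitrary, and $p_0$ is a mixture of $k$ laws whose Gibbs samplers have spectral gap at least $\lambda$. Energy is concave in the underlying law. So, as in [9], a function with mean zero under each component satisfies $\mathcal E(u)\ge(1-\eta)\lambda\,p_0(u^2)$. The set $A=\{(1-\eta)p_0\ge p/2\}$ then has $p(A^c)\le2\eta$ and $\lambda_{k+1}(A)\ge\lambda/2$. Thus

$$\rho\le2\eta+k/n+2\varepsilon/\lambda.$$

The contamination can create exponentially many zero eigenvalues, so the untrimmed spectrum can miss this rate entirely.

**A checksum column.** Suppose each feature is determined by the others, as when a parity column is appended to a binary table. With single-feature masking, $\mathcal E\equiv0$ and $\rho\asymp\sum_x\min\{p(x),1/n\}$ for every $\varepsilon$. The empirical distribution already attains this rate by Lemma 6 below. Even perfect conditionals do not improve it.

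## 6 Discussion

Learned conditionals reduce the estimation of $p$ to the estimation of its slow modes, and (1) gives the exchange rate between rows and conditional accuracy. Gibbs sampling from the data achieves this reduction at every distribution, with a loss that query-efficient samplers cannot avoid in general.

The lower bounds leave room for further gains from structural knowledge of $p$, or from a particular small student class. We have not treated continuous features or models fitted on the same rows that start the chains.

# Appendix

## A Common Tools

We use the minimax theorem [20] in this form: a continuous convex–concave function on a product of compact convex sets has equal min-max and max-min values.

For every distribution $\mu\ll p$,

$$\mathcal E\big(\sqrt{\mu/p}\big)\le\mathbb E_{z\sim\mu K}\,\mathrm{KL}\big(\mu(\cdot\mid z)\|p(\cdot\mid z)\big)\le\mathrm{KL}(\mu\|p)-\mathrm{KL}(\mu T\|p).\tag{2}$$

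Indeed, the left side equals $\mathbb E_{z\sim\mu K}(1-a_z^2)$, where $a_z=\sum_x\sqrt{\mu(x\mid z)p(x\mid z)}$. The first inequality follows from $1-a_z^2\le2(1-a_z)$ and $H^2\le\mathrm{KL}$. The middle term equals $\mathrm{KL}(\mu\|p)-\mathrm{KL}(\mu K\|pK)$, so data processing gives the second.

The first lemma says that a low-energy average of the empirical distribution cannot overfit.

**Lemma 6.** *Let $W$ be a finitely valued random variable, jointly distributed with the rows. For $j\ge0$ and $0<\theta\le1$, put*

$$\mu=(1-\theta)p+\theta\,\mathbb E[P_n\mid W]\,T^j,\qquad s=\sqrt{\mu/p}.$$

*If $0<\lambda\le\lambda_{k+1}(A)$, with $\lambda=\infty$ allowed, then*

$$\mathbb E\,H^2(\mu,p)\le16\theta\Big(p(A^c)+\frac kn\Big)+\frac8\lambda\,\mathbb E\,\mathcal E(s).$$

*Proof.* Let $h=\mathbb E\|s-1\|^2$ be the left side. Let $\phi_l$ be the first $\min(k,|A|)$ orthonormal eigenfunctions on $A$, extended by zero. Set $b_l=\langle s-1,\phi_l\rangle$. Let $Z$ be $b$ plus independent Gaussian noise of variance $\sigma^2=2\theta/n$ per coordinate, and put $\hat s=1+\sum_lZ_l\phi_l$.

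Write $\nu=\mathbb E[P_n\mid W]T^j$, so that $\mathbb E\nu=p$. Off $A$ we use $(s-1)^2\le|s^2-1|\le\theta(1+\nu/p)$. On $A$ we use the definition of $\lambda_{k+1}(A)$. This gives

$$\mathbb E\|s-\hat s\|^2\le2\theta p(A^c)+\lambda^{-1}\mathbb E\,\mathcal E(s)+2\theta k/n=:e.$$

Let $\bar\mu=\mathbb E[\mu\mid Z]$, and let $s'$ be a conditionally independent copy of $s$ given $Z$. Since $H^2$ is convex and $\hat s$ is a function of $Z$,

$$\mathbb E\,H^2(\mu,\bar\mu)\le\mathbb E\|s-s'\|^2=2\,\mathbb E\big\|s-\mathbb E[s\mid Z]\big\|^2\le2e.$$

Also $\bar\mu=(1-\theta)p+\theta\,\mathbb E[P_n\mid Z]T^j$. Convexity, data processing and independence of the rows give

$$\mathbb E\,\mathrm{KL}(\bar\mu\|p)\le\frac\theta n\sum_iI(x_i;Z)\le\frac\theta nI(W;Z)\le\frac\theta n\cdot\frac{\mathbb E|b|^2}{2\sigma^2}\le\frac h4.$$

The third inequality compares the law of $Z$ given $W$ with $N(0,\sigma^2I)$. The last is Bessel's inequality. The triangle inequality now yields $h\le4e+h/2$, so $h\le8e$. ∎

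The second lemma converts an inequality with a small-trace remainder into a trimmed gap. The remainder may depend on the values of $u$ outside the good set, and a smooth cutoff removes that dependence.

**Lemma 7.** *Suppose $\tau>0$, $\Gamma\succeq0$, and $\|u1_{A_0}\|^2\le\tau\mathcal E(u)+\langle u,\Gamma u\rangle$ for all $u$. Put $k=\lfloor4\operatorname{tr}\Gamma\rfloor$. Then some $A$ satisfies*

$$p(A^c)\le17p(A_0^c),\qquad\lambda_{k+1}(A)\ge1/(4\tau).$$

*Proof.* Let $\chi$ minimize the coercive functional

$$4\tau\mathcal E(\chi)+\tfrac12p\big((1-\chi^2)^2\big)+2p\big(\chi^21_{A_0^c}\big)$$

over all real functions. We may take $0\le\chi\le1$, since replacing $\chi$ by $\min(|\chi|,1)$ increases no term. Comparison with the constant $1$ gives $p((1-\chi^2)^2)\le4p(A_0^c)$. Hence $A=A_0\cap\{\chi^2\ge1/2\}$ has $p(A^c)\le17p(A_0^c)$.

The first-order condition is $4\tau L\chi=\chi(1-\chi^2-2\cdot1_{A_0^c})$. For $v=\chi u$, expanding the squares gives the ground-state identity

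$$\mathcal E(v)=\tfrac12\sum_{x,y}p(x)T(x,y)\chi(x)\chi(y)(u(x)-u(y))^2+p(u^2\chi L\chi).$$

Therefore

$$4\tau\mathcal E(v)\le4\tau\mathcal E(u)+\|v1_{A_0}\|^2-\|v1_{A_0^c}\|^2.\tag{3}$$

At most $k$ eigenvalues of $\Gamma$ exceed $1/4$. Requiring $v$ to be orthogonal to their eigenvectors imposes at most $k$ linear conditions on $u$. Under these conditions, the hypothesis and (3) give

$$\|v1_{A_0}\|^2\le\tau\mathcal E(v)+\tfrac14\|v\|^2\le\tau\mathcal E(u)+\tfrac12\|v1_{A_0}\|^2.$$

Thus $\|u1_A\|^2\le2\|v1_{A_0}\|^2\le4\tau\mathcal E(u)$.

If $|A|\le k$, we are done. Otherwise, extend the span of the first $k+1$ eigenfunctions on $A$ with minimal energy. This can be done linearly, since minimizers solve a linear system. Some nonzero $u$ in the resulting space meets the $k$ conditions. It satisfies $\mathcal E(u)\le\lambda_{k+1}(A)\|u1_A\|^2$ and $\|u1_A\|>0$, which proves the claim. ∎

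## B Proof of Theorem 2(a)

Abbreviate $\rho(p)=\rho(p;n,\varepsilon)$, which is at least $1/n$. Define the *level* of $p$ as the least integer $j\ge0$ with $\rho(p)\le2^j/n$. Then $2^j/n\le2\rho(p)$. We first bound the Bayes risk for finitely supported priors on $\{p:\mathrm{err}(p,q)\le\varepsilon\}$.

**Priors on one level.** Let the prior be supported on level $j$, and let $n/2\le m\le n$. Draw $p$ from the prior and $x_1,\dots,x_m$ from $p$. Draw $p'$ from the posterior, independently of $p$ given the rows. Put

$$\mu=\mathbb E[P_m\mid p,p']=\mathrm{Law}(x_1\mid p,p').$$

The joint law is symmetric in $p$ and $p'$, so

$$\mathbb E\,H^2(p,p')\le4\,\mathbb E\,H^2(\mu,p).\tag{4}$$

Draw $z\sim K(\cdot\mid x_1)$ with fresh randomness, and write $Y=(x_2,\dots,x_m)$. With $\mathcal E_p$ denoting energy under $p$, inequality (2) gives

$$\begin{aligned}\mathbb E\,\mathcal E_p\big(\sqrt{\mu/p}\big)&\le I(x_1;p'\mid p,z)\le I(x_1;p'\mid p,z,Y)\\&\le I(x_1,p;p'\mid z,Y)=I(x_1;p'\mid z,Y)\\&=I(x_1;p\mid z,Y)\le\mathbb E\,\mathrm{err}(p,q)\le\varepsilon.\end{aligned}\tag{5}$$

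The second inequality holds because $Y$ is independent of $(x_1,z)$ given $p$. The first equality holds because $p'$ is independent of $(p,z)$ given the rows, and the second holds by symmetry. Finally, $I(x_1;p\mid z,Y)$ is the least expected divergence from $p(\cdot\mid z)$ to a predictor based on $(z,Y)$, and $q(\cdot\mid z)$ is one such predictor.

Condition on $p$ and apply Lemma 6 with $m$ rows, $W=p'$, $\theta=1$ and no Gibbs steps. Use the pair $(A,k)$ attaining $\rho(p)$. It satisfies $p(A^c)+k/m\le2\cdot2^j/n$ and $1/\lambda_{k+1}(A)\le2^j/(n\varepsilon)$. Averaging over $p$ and using (5) gives $\mathbb E\,H^2(\mu,p)\le40\cdot2^j/n$. By (4) and convexity, the posterior mean has Bayes risk at most $320\,\mathbb E\rho(p)$.

**General priors.** Let $J$ be the level of $p$. Comparing its law with the weights $2^{-j-1}$ bounds its Shannon entropy by

$$\mathbb E(J+1)\log2\le\mathbb E\,2^J\le2n\,\mathbb E\rho(p).$$

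Introduce an extra row $x_{n+1}$ for the analysis. There are at least $n/2$ integers in $[n/2,n]$. By the chain rule, one of them satisfies $I(J;x_{m+1}\mid x_1,\dots,x_m)\le4\,\mathbb E\rho(p)$. This information equals $\mathbb E\,\mathrm{KL}(r_J\|r)$, where

$$r_J=\mathbb E[p\mid x_1,\dots,x_m,J],\qquad r=\mathbb E[p\mid x_1,\dots,x_m].$$

Applying the one-level bound given $J$ yields

$$\mathbb E\,H^2(r,p)\le2\,\mathbb E\,H^2(r_J,p)+2\,\mathbb E\,\mathrm{KL}(r_J\|r)\le648\,\mathbb E\rho(p).$$

**One estimator for all distributions.** Estimators are maps from the finite set $\mathcal X^n$ to the simplex, so they form a compact convex set. The quantity $\mathbb E_pH^2(\hat p,p)-648\rho(p)$ is continuous and convex in $\hat p$. By the minimax theorem, for each finite family of admissible $p$ some estimator makes it nonpositive on the whole family. The finite intersection property gives one estimator for all admissible $p$. Lemma 1 gives the distillation bound. ∎

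## C Proof of Theorem 2(b)

**Step 1: smooth perturbations preserve accuracy.** We claim that if $p'=up$ is a distribution with $1/2\le u\le3/2$, then

$$\mathrm{err}(p',q)\le9\,\mathrm{err}(p,q)+4\mathcal E(u).\tag{6}$$

Fix $z$, and write $a=p(\cdot\mid z)$, $b=q(\cdot\mid z)$ and $\bar u=a(u)$. Then $p'(\cdot\mid z)=ra$, where $r=u/\bar u\in[1/3,3]$ on the support of $a$ and $r=1$ elsewhere. Put $\omega=a\log(a/b)-a+b\ge0$, so that $\sum\omega=\mathrm{KL}(a\|b)$. Then

$$\mathrm{KL}(ra\|b)=\mathrm{KL}(ra\|a)+\sum r\omega+\sum(r-1)(a-b).$$

The first term is at most $\sum a(r-1)^2$, and the second is at most $3\,\mathrm{KL}(a\|b)$. For the third, $\sqrt a+\sqrt b\le2\sqrt a+|\sqrt a-\sqrt b|$ gives

$$|r-1|\,|a-b|\le a(r-1)^2+3(\sqrt a-\sqrt b)^2.$$

So $\mathrm{KL}(ra\|b)\le6\,\mathrm{KL}(a\|b)+2\mathrm{Var}_a(u)/\bar u^2$. Multiplying by $p'K(z)=\bar u\,pK(z)$ and summing over $z$ proves (6).

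**Step 2: a covariance that witnesses $\rho$.** Let $\mathcal S$ be the set of operators with $0\preceq S\preceq I/n$ and $\operatorname{tr}(LS)\le\varepsilon$. Write $S(x,y)$ for the kernel with respect to $p$, so that $\operatorname{tr}(wS)=\sum_xp(x)w(x)S(x,x)$. By the minimax theorem,

$$\gamma:=\max_{S\in\mathcal S}\sum_xp(x)\min\{1,S(x,x)\}=\min_{0\le w\le1}\max_{S\in\mathcal S}\big\{p(1-w)+\operatorname{tr}(wS)\big\}.$$

Take a minimizing function $w$ and set $A_0=\{w\ge1/2\}$. Then

$$2\gamma\ge p(A_0^c)+\max_{S\in\mathcal S}\operatorname{tr}(1_{A_0}S)=p(A_0^c)+\min_{\tau\ge0}\Big\{\tau\varepsilon+\frac1n\operatorname{tr}(1_{A_0}-\tau L)_+\Big\}.$$

The equality is Lagrange duality, which applies because $S=0$ satisfies the trace constraint strictly.

For the minimizing $\tau$, the positive part $\Gamma=(1_{A_0}-\tau L)_+$ satisfies $1_{A_0}\preceq\tau L+\Gamma$. Apply Lemma 7, taking a limit from above if $\tau=0$. We obtain

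$$\rho(p;n,\varepsilon)\le17p(A_0^c)+\frac{4\operatorname{tr}\Gamma+1}n+4\tau\varepsilon\le34\gamma+\frac1n.\tag{7}$$

**Step 3: the prior.** Take $S$ attaining $\gamma$, with eigenvalues $s_l$ and orthonormal eigenfunctions $e_l$. Put $a(x)=(\sqrt{s_l}\,e_l(x))_l$ and $F_\xi(x)=a(x)\cdot\xi$, where $\xi$ is a standard Gaussian vector. Then

$$|a(x)|^2=S(x,x),\qquad\|F_\xi-F_{\xi'}\|^2\le|\xi-\xi'|^2/n,\qquad\mathbb E\,\mathcal E(F_\xi)\le\varepsilon.$$

Let $\mathrm{clip}$ denote truncation to $[-1,1]$, and define

$$v_\xi=\frac{\mathrm{clip}(F_\xi)}{40},\qquad w_\xi=1+v_\xi-p(v_\xi),\qquad u_\xi=\frac{1/w_\xi}{p(1/w_\xi)},\qquad p_\xi=u_\xi p.$$

We have $w_\xi\in[0.95,1.05]$. Jensen's inequality gives $p(1/w_\xi)\ge1$, so $u_\xi\in[0.9,1.1]$. The reciprocal is $1.11$-Lipschitz on the range of $w_\xi$, and normalizing multiplies $L^2$ distances by at most $1+1.1$. Hence

$$\mathcal E(u_\xi)\le1.24\,\mathcal E(F_\xi)/1600,\qquad\|u_\xi-u_{\xi'}\|\le3\|v_\xi-v_{\xi'}\|.$$

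The event $\Omega=\{\mathcal E(F_\xi)\le100\varepsilon\}$ has probability at least $0.99$. On it, (6) gives $\mathrm{err}(p_\xi,q)\le0.45\varepsilon+0.31\varepsilon$, so $p_\xi\in\mathcal N$. Bounding KL by $\chi^2$ also gives

$$\mathrm{KL}\big(p_\xi^{\otimes n}\|p_{\xi'}^{\otimes n}\big)\le n\|u_\xi-u_{\xi'}\|^2/0.9\le|\xi-\xi'|^2/160.\tag{8}$$

**Step 4: $v_\xi$ cannot be estimated.** Fix $x$ with $a(x)\ne0$. Put $e=a(x)/|a(x)|$ and $\xi'=\xi-2(e\cdot\xi)e$. This reflection preserves the Gaussian law and reverses the sign of $v_\xi(x)$. The event

$$\{\xi\in\Omega,\ \xi'\in\Omega,\ 1\le|e\cdot\xi|\le2\}$$

is invariant under the reflection and has probability at least $0.27-0.02=1/4$.

On this event, $v_\xi(x)^2\ge\min\{1,S(x,x)\}/1600$. By (8) and Pinsker's inequality, the two laws of the sample are within total variation $1/4$. So for any estimator $\hat v(x)$, the mean squared errors under $\xi$ and $\xi'$ sum to at least $2v_\xi(x)^2\cdot\frac34$. Averaging over $\xi$, and then over $x\sim p$, gives

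$$\mathbb E\big[1_\Omega\|\hat v-v_\xi\|^2\big]\ge c\gamma.\tag{9}$$

**Step 5: the distillation problem.** Take $f\equiv0$ and $\mathcal G=\{g:\mathcal X\to[0,1]:\ p(g)=1/2\}$. The student $g_\xi=w_\xi/2$, extended arbitrarily off the support, belongs to $\mathcal G$. Since $u_\xi g_\xi$ is constant, $p_\xi(g_\xi(g-g_\xi))=0$ for all $g\in\mathcal G$. So $g_\xi$ is optimal for $p_\xi$. With $\hat v=2\hat g-1$,

$$\mathrm{Exc}(\hat g,p_\xi)=p_\xi\big((\hat g-g_\xi)^2\big)\ge\frac{0.9}4\Big(\tfrac12\|\hat v-v_\xi\|^2-p(v_\xi)^2\Big).$$

The map $\xi\mapsto p(v_\xi)$ is odd and $n^{-1/2}$-Lipschitz. By the Gaussian Poincaré inequality, $\mathbb E\,p(v_\xi)^2\le1/n$. Now (7) and (9) give

$$\mathbb E\big[1_\Omega\,\mathrm{Exc}(\hat g,p_\xi)\big]\ge c\,\rho(p;n,\varepsilon)-C/n.$$

This proves the distillation bound. Any estimator of $p'$ yields a student through Lemma 1, so the Hellinger bound follows. ∎

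## D Proof of Theorem 3

The usual $\chi^2$ argument fails because a small mass trapped outside $A$ can dominate that divergence. We instead dilute the sampler's law with $p$, and remove the dilution gradually.

**Exact conditionals.** Put $a=p(A^c)+k/n$. For $0<\theta\le1/2$, let $\mu_{j,\theta}=(1-\theta)p+\theta P_nT^j$, and define

$$\Phi(j,\theta)=\theta^{-1}\mathbb E\,\mathrm{KL}(\mu_{j,\theta}\|p),\qquad h(j,\theta)=\theta^{-1}\mathbb E\,H^2(\mu_{j,\theta},p).$$

The function $h$ is nonincreasing in $j$ by data processing, and nondecreasing in $\theta$ by convexity. Lemma 6, with $W$ equal to the rows, and inequality (2) give

$$\Phi(j+1,\theta)\le\Phi(j,\theta)-\frac\lambda8h(j,\theta)+2\lambda a.\tag{10}$$

Let $s^2=\mu_{j,\theta}/p\ge1/2$. Differentiation gives $\theta\,\partial_\theta\Phi=\theta^{-1}\mathbb E\,p(s^2-1-2\log s)$. Since $\log s\ge1-1/s$,

$$s^2-1-2\log s\le(s-1)^2(1+2/s)\le4(s-1)^2.$$

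Therefore

$$\theta\,\partial_\theta\Phi(j,\theta)\le4h(j,\theta).\tag{11}$$

Set $\theta_j=\min\{1/2,\ e^{\lambda j/64}/(2N)\}$. Then $\log(\theta_{j+1}/\theta_j)\le\lambda/64$. Integrating (11) and then applying (10) gives

$$\Phi(j+1,\theta_{j+1})\le\Phi(j,\theta_j)-\frac\lambda{16}h(j,\theta_{j+1})+2\lambda a.$$

Initially, $\Phi(0,\theta_0)\le\theta_0\,\mathbb E\chi^2(P_n\|p)\le\theta_0N/n\le a$. Sum over $0\le j<t$. At least $t/2$ of these indices have $\theta_{j+1}=1/2$, so

$$\frac{\lambda t}{32}\,h(t,1/2)\le a+2\lambda ta.$$

As $\lambda t\ge32$, this yields $h(t,1/2)\le65a$.

For any law $\nu$ and $m=(\nu+p)/2$, we have pointwise

$$|\sqrt\nu-\sqrt p|=\frac{2(\sqrt m+\sqrt p)}{\sqrt\nu+\sqrt p}\,|\sqrt m-\sqrt p|\le(2+\sqrt2)\,|\sqrt m-\sqrt p|.$$

Thus $H^2(\nu,p)\le12H^2(m,p)$, and $\mathbb E\,H^2(P_nT^t,p)\le390a$.

**Learned conditionals.** This step is the path comparison of [9]. Run both chains from $x\sim p$, recording the channel outputs. The true chain is stationary, so the divergence from its path law to that of the learned chain is $t\,\mathrm{err}(p,q)$. Convexity and data processing give

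$$\mathbb E\,\mathrm{KL}(P_nT^t\|P_nQ^t)\le t\,\mathrm{err}(p,q).$$

The triangle inequality proves the first claim.

For the second, take $(A,k)$ attaining $\rho(p;n,\varepsilon\log N)$, and let $\lambda=\lambda_{k+1}(A)$. If $\lambda=\infty$, use $t=0$ and Lemma 6. Otherwise $0<\lambda\le1$, and $t=\lceil128\lambda^{-1}\log N\rceil$ satisfies $2t\varepsilon\le260\,\varepsilon\lambda^{-1}\log N$. ∎

## E Proof of Theorem 4

**A moment inequality.** Let $Y\ge0$ have mean one, and let $\bar Y$ be the average of $n$ independent copies. We claim that

$$\mathbb E\frac{Y^2}{n+Y}\le32\,\mathbb E\big(\sqrt{\bar Y}-1\big)^2+\frac4n.\tag{12}$$

Put $\psi(y)=\mathbb E\sqrt{U+y/n}$, where $U=(Y_2+\dots+Y_n)/n$ has mean at most $1$. Projecting $\sqrt{\bar Y}$ onto the $n$ independent coordinates gives $\mathrm{Var}\sqrt{\bar Y}\ge n\,\mathrm{Var}\,\psi(Y)$. For $y\ge4$, Jensen's inequality gives

$$\psi(y)-\psi(2)\ge\mathbb E\frac{(y-2)/n}{2\sqrt{U+y/n}}\ge\frac y{4\sqrt{n(n+y)}}.$$

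The function $\psi$ is increasing, and an independent copy $Y'$ is at most $2$ with probability at least $1/2$. Hence

$$n\,\mathrm{Var}\,\psi(Y)=\frac n2\,\mathbb E\big(\psi(Y)-\psi(Y')\big)^2\ge\frac1{32}\,\mathbb E\Big[\frac{Y^2}{n+Y}1_{Y\ge4}\Big].$$

Values $Y<4$ contribute at most $4/n$ to the left side of (12), which proves the claim.

**Truncating the transition kernel.** Let $\kappa(x,y)=T^t(x,y)/p(y)$, a symmetric kernel. Apply (12) to $Y=\kappa(x_1,y)$ and average over $y\sim p$. This gives

$$\beta:=\sum_{x,y}p(x)p(y)\frac{\kappa(x,y)^2}{n+\kappa(x,y)}\le36\delta.$$

Let $B$ be the self-adjoint operator with kernel $n\kappa/(n+\kappa)$ with respect to $p$, and put $\alpha=B1\le1$. Then $\operatorname{tr}B^2\le n\beta$ and $p(1-\alpha)=\beta$. In particular, $A_0=\{\alpha\ge1/2\}$ has $p(A_0^c)\le2\beta$. By Cauchy–Schwarz and $I-T^t\preceq tL$,

$$\|\alpha u-Bu\|^2\le\sum_{x,y}p(x)p(y)\kappa(x,y)(u(x)-u(y))^2\le2t\,\mathcal E(u).$$

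Therefore

$$\|u1_{A_0}\|^2\le4\|\alpha u\|^2\le16t\,\mathcal E(u)+8\langle u,B^2u\rangle.$$

Apply Lemma 7 with $\tau=16t$ and $\Gamma=8B^2$. If it returns $k=0$, take $k=1$, which is allowed since $n\delta\ge1$. ∎

## F Proof of Theorem 5

The true distribution lives on one of two expanders, and the model leaks between them. A sampler must travel far to produce a new row, and it cannot see whether it has crossed.

**The random instance.** Let $D=41$. Independently draw uniform permutations $\pi_1,\dots,\pi_D$ of $[M]$, a uniform colour $J\in[D]$, and Bernoulli$(\varepsilon/2)$ bits $\sigma_1,\dots,\sigma_M$.

Form a bipartite multigraph whose two sides are copies of $[M]\times\{0,1\}$. Call the coordinates of a vertex its *base* and its *sheet*. The edge of colour $j$ at the left vertex $(a,b)$ leads to $(\pi_j(a),\,b\oplus\sigma_a1_{j=J})$. Name the vertices on each side by an independent uniform bijection to $[2M]$, so that edges become rows.

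Given one column, $q$ follows a uniform edge from that vertex. Let $p$ be the law of a uniform edge whose left endpoint is in sheet $0$.

**Accuracy.** The model is exact given the left endpoint. Consider a right vertex with $b\ge1$ edges from sheet $0$. It has probability $b/(DM)$, and its conditional divergence is at most $\log(D/b)$. The product is at most $1/(2M)$, and it vanishes if $b=D$. Only $2\sum_a\sigma_a$ right vertices have $0<b<D$. Hence $\mathrm{err}(p,q)\le\sum_a\sigma_a/M$. By Chernoff's bound, this is at most $\varepsilon$ except with probability $e^{-\varepsilon M/6}$.

**Spectral gap.** Consider sheet $0$ and the $40$ colours other than $J$. The probability that some left set of size $s\le M/2$ has at most $1.5s$ neighbours is bounded by

$$\sum_{1\le s\le M/2}\Big[\Big(\frac{eM}s\Big)^{2.5}\Big(\frac{1.5s}M\Big)^{40}\Big]^s\le\sum_{1\le s\le M/2}\Big(\frac s{100M}\Big)^s=O(1/M).$$

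Suppose no such set exists, and let $S$ be a left set of size at most $M/2$. At most $|S|$ right vertices send all $40$ edges to $S$. So at least $|S|/2$ right vertices are adjacent to both $S$ and its complement in sheet $0$.

The left–right–left chain of $p$ has uniform stationary law, and it therefore has conductance $\varphi\ge1/(2D^2)$. Cheeger's inequality [21] bounds its spectral gap below by $\varphi^2/2$.

Let $\Pi_i$ be conditional expectation given column $i$, acting on mean-zero functions. The second eigenvalue of that chain is $\|\Pi_2\Pi_1\|^2$. Orthogonal projections satisfy $\|\Pi_1+\Pi_2\|\le1+\|\Pi_2\Pi_1\|$. Since $T=(\Pi_1+\Pi_2)/2$, we get $\lambda_2(\operatorname{supp}p)\ge c$.

Thus the instance meets both requirements of the theorem with probability $1-O(1/M)$.

**What the sampler sees.** Strengthen the oracle so that it returns all neighbours of a vertex with their colours. Give the sampler the left endpoints of the rows; it can simulate the right endpoints with $n$ further queries. Treat the left endpoint of its output as a final query. At most $V=O(M^{1/4})$ vertices are exposed.

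Reveal the instance only as needed. Call it a *collision* when a new data row, a query at a new name, or a new edge reaches a base already exposed on that side. Each exposure causes a collision with probability at most $V/(M-V)$. So a collision occurs with probability $O(V^2/M)=O(M^{-1/2})$.

Until a collision, the interaction can be coupled with an ideal one in which the oracle reveals a coloured forest with fresh uniform names. In this forest:

- data roots have sheet $0$;
- other roots have independent uniform sheets;
- each edge of colour $J$ changes sheet independently with probability $\varepsilon/2$.

The ideal transcript is independent of $J$, of these changes, and of the root sheets.

Put $\ell=\lfloor\frac14\log_DM\rfloor$ and condition on the ideal transcript. If the output vertex is not in a tree rooted at a data point, it is in sheet $1$ with probability $1/2$. Suppose instead that it lies in such a tree at depth at least $\ell$, and that its path from the root uses colour $j$ exactly $m_j$ times. Then it is in sheet $1$ with probability

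$$\frac1D\sum_{j=1}^D\frac{1-(1-\varepsilon)^{m_j}}2\ge\frac{1-(1-\varepsilon)^\ell}{2D}\ge c\min\{1,\varepsilon\log N\}.$$

**Conclusion.** Let $E$ be the set of rows whose left endpoint is in sheet $1$, or is at distance less than $\ell$ from the left endpoint of a data row. Counting vertices gives $p(E)\le nD^\ell/M\le M^{-1/2}$. The coupling gives

$$\mathbb E\,r(E)\ge c\min\{1,\varepsilon\log N\}-O(M^{-1/2}).$$

Moreover,

$$H^2(r,p)\ge\big(\sqrt{r(E)}-\sqrt{p(E)}\big)^2\ge r(E)/2-p(E).$$

Instances that fail the accuracy or gap requirement contribute $O(1/M)$ to the average of $H^2(r,p)$. Since $\varepsilon\ge M^{-1/4}$, all error terms are negligible for large $M$. Hence some instance meeting both requirements has $\mathbb E\,H^2(r,p)\ge c\min\{1,\varepsilon\log N\}$. ∎
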